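# Non-asymptotic superlinear convergence in a generalized predictor–corrector method for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove convergence rates, valid from the first iteration, for the Mizuno–Todd–Ye method and for a safeguarded form of Mehrotra's generalization, which makes $r$ corrections with a frozen Jacobian. Both start from a feasible point near the central path. Let $\Psi$ be the sum of the logarithms of the ratios between the components of the initial central point and the positive components of a strictly complementary solution. The duality gap is reduced by a factor $e^{-T}$, $T\ge1$, in $O(T+\sqrt{\Psi T})$ iterations, with an absolute constant. This holds for linear programs and, with $r=0$, for semidefinite programs that have a strictly complementary solution. For $T$ up to a constant multiple of $\Psi$, the bound is optimal among methods that follow the central path by line segments in the usual Euclidean neighborhood. For a linear program with $m$ equations, all but $O(\Psi+m)$ iterations satisfy an estimate of order $r+2$ relative to one of $O(\Psi+m)$ fixed thresholds.

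*Keywords:* Linear programming; Semidefinite programming; Predictor–corrector methods; Superlinear convergence; Iteration complexity

## 1. Introduction

This paper studies the whole convergence history of the predictor–corrector method of Mizuno, Todd and Ye [12] and of the multiple-correction method of Mehrotra [10]. The polynomial analysis shows that $O(\sqrt n\,T)$ iterations reduce the duality gap by $e^{-T}$. The asymptotic analysis gives Q-order 2 [9, 23], and Q-order $r+2$ with $r$ corrections [10], once the gap is below a problem-dependent threshold. We determine how the method passes from the first behavior to the second.

Let $(x^0,s^0)$ be the central pair with the same gap as the starting point, and let $(x^*,s^*)$ be any strictly complementary solution. Define

$$\Psi=\sum_{x_i^*>0}\ln\frac{x_i^0}{x_i^*}+\sum_{s_i^*>0}\ln\frac{s_i^0}{s_i^*}.$$

The method does not need to know this number. Writing $\mu_k$ for the normalized gap after $k$ iterations, and $c$ for a positive absolute constant, we prove the following.

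* For every linear program with a strictly feasible primal–dual pair, and every $k\ge 1$,
$$\mu_k\le\mu_0\exp\Big(-\frac{c\,k^2}{k+\Psi}\Big).\tag{1}$$
Thus the guaranteed number of digits grows quadratically during the first $\Psi$ iterations. The dimension enters only through $\Psi$. With $r=0$, the same bound holds for semidefinite programs that also have a strictly complementary solution. For those that do not, the asymptotic cost per digit is $O(\sqrt{1+d})$ iterations, where $d$ is the complementarity defect.
* For a linear program with $m$ equations, all but $O(\Psi+m)$ iterations satisfy $\mu_{k+1}/\bar\mu\le(\mu_k/\bar\mu)^{r+2}$. Here $\bar\mu\ge e\mu_k$ is one of $O(\Psi+m)$ thresholds that do not depend on $r$. This is a global form of the main theorem of [10].
* The exponent $k^2/\Psi$ in (1) cannot be improved by any method that follows the central path by line segments in the usual Euclidean neighborhood.

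For integer data of length $L$, $\Psi$ can be of order $nL$, so we do not improve the worst-case bound $O(\sqrt nL)$. The gain is that $\Psi$ depends on the geometric mean of the solution components rather than on the smallest one. For every constraint matrix, $\Psi$ has mean $O(n)$ in a model with random right-hand side and costs (Proposition 18). The bound then becomes $O(T+\sqrt{nT})$.

The closest global results are based on the curvature of the central path [20] or on condition numbers of the constraint matrix [22]. Monteiro and Tsuchiya [13] bounded the number of Mizuno–Todd–Ye iterations by $O(n^{3.5}\log(\bar\chi_A^*+n)+\min\{T,n^2\log T\})$. Their coefficient of $T$ is already independent of $n$. Their first term is independent of the right-hand side and costs, and is not comparable with $\Psi$. Allamigeon et al. [1] bounded the iterations of a different method by the straight line complexity of the path. We borrow from them the idea of following singular values along straight parts of the path. Local superlinear convergence for semidefinite programs under strict complementarity goes back to [6, 8]. Our results are iteration counts for a classical method, and do not compete with the running times of recent algorithms such as [5, 7].

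Two earlier ideas are related to our proof. The potential we use resembles Tsuchiya's local potential function [21]. Nesterov and Nemirovski [16] bounded the length of a primal central path by the geometric mean of the elapsed time and the change in the barrier. The form of our rate is analogous to the explicit quasi-Newton rates of Rodomanov and Nesterov [18].

Section 2 describes the setting and the method. Sections 3 and 4 analyze the predictor and the corrections. Section 5 derives the convergence rates, and Section 6 proves the lower bound.

## 2. Setting for the analysis

Throughout, $c$ and $C$ denote positive absolute constants, and all constants in $O(\cdot)$ are absolute. Arithmetic is exact. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{sym}Z=(Z+Z^T)/2$. Products, quotients and powers of vectors are componentwise.

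### 2.1. Optimal solutions and the measure $\Psi$

We treat linear and semidefinite programs together. Consider symmetric $n\times n$ matrices with a fixed block-diagonal structure and inner product $\langle X,S\rangle=\operatorname{tr}XS$. Primal feasible points are the matrices $X\succeq0$ in a translate of a subspace $\mathcal L$. Dual feasible slacks are the matrices $S\succeq0$ in a translate of $\mathcal L^\perp$.

A linear program is the case in which all blocks have size one. We then use vectors $x,s$, and $\mathcal L=\ker A$ with $A$ of rank $m\ge1$.

We assume that a strictly feasible pair exists. A feasible pair is then optimal exactly when $XS=0$. Any two feasible pairs satisfy

$$\langle X,\tilde S\rangle+\langle\tilde X,S\rangle=\langle X,S\rangle+\langle\tilde X,\tilde S\rangle.\tag{2}$$

A strictly feasible pair has gap $\mu=\langle X,S\rangle/n$ and *proximity* $\|X^{1/2}SX^{1/2}/\mu-I\|$. Let $\mathcal N(\beta)$ be the set of such pairs with proximity at most $\beta$. If $\mu_0$ is the initial gap, we parametrize the central path by

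$$X(t)S(t)=\mu(t)I,\qquad \mu(t)=\mu_0e^{-t}.$$

Fix an optimal pair $(X^*,S^*)$, and let $d=n-\operatorname{rank}X^*-\operatorname{rank}S^*$ be its *defect*. Let $z_1,\dots,z_{n-d}$ be the positive eigenvalues of $X(0)^{-1}X^*$ and $S(0)^{-1}S^*$. By (2), $\sum z_i=n$. Define

$$\Psi=\sum_i(z_i-1-\ln z_i)=d-\sum_i\ln z_i\ \ge0.\tag{3}$$

For a linear program we always choose a pair with $d=0$, which is possible [19]. Then (3) agrees with the definition in Section 1. We write $B$ and $N$ for the supports of $x^*$ and $s^*$.

### 2.2. The method

Iteration $l$ starts from a pair $(X,S)\in\mathcal N(1/4)$ with gap $\mu=\mu_l=\mu(t_l)$ and proximity $\beta_l$.

#### 2.2.1. The predictor

Let $F\succ0$ be the Nesterov–Todd scaling [17], so that $F^{-1}XF^{-1}=FSF=\sqrt\mu\,D$. Scale primal matrices by $Z\mapsto F^{-1}ZF^{-1}/\sqrt\mu$ and dual matrices by $Z\mapsto FZF/\sqrt\mu$. The iterate becomes $(D,D)$, with $\operatorname{tr}D^2=n$ and $\|D^2-I\|=\beta_l$.

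Let $P$ be the orthogonal projector onto the scaled subspace $\hat{\mathcal L}$, and let $Q=I-P$. In scaled variables, the Newton system with right-hand side $w$ has the solution $(p,q)=(Pw,Qw)$. The predictor is given by $w^0=-D$.

For a direction $(p^k,q^k)=(Pw^k,Qw^k)$, let $\tau_k$ be the supremum of the $\tau<1$ for which the segment from $(D,D)$ to $(D+\tau p^k,D+\tau q^k)$ lies in $\mathcal N(1/2)$.

#### 2.2.2. The corrections

Corrections are made for linear programs only. Let $v=\sqrt{xs/\mu}$ be the diagonal of $D$. As in [10], we take a simplified Newton step at the trial point $(v+\tau_kp^k,v+\tau_kq^k)$, using the Jacobian at $(v,v)$, and add it to the trial step. This gives

$$w^{k+1}=-v-\tau_k^2\,p^kq^k/v,\qquad k=0,\dots,r-1.\tag{4}$$

Since $p^k\perp q^k$, a step $\tau$ along any of these directions multiplies the gap by $1-\tau$. The method moves along a direction with the largest $\tau_k$. If this value is 1, the method stops at an optimal pair, and all later gaps are taken to be zero.

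#### 2.2.3. The centering step

At the new point we recompute the scaling and take a full step with right-hand side $D^{-1}-D$. The result is the next iterate.

**Remark 1.** The directions (4) are those of [10], but the step rule differs in two ways. We use $\mathcal N(1/2)$ in place of a componentwise condition, and we keep the best of the $r+1$ directions instead of the last. This supplies the global safeguard that [10] leaves unspecified.

**Remark 2.** For a linear program and $r=0$, this is the method of [12] with its usual parameters. For other semidefinite programs we always take $r=0$.

### 2.3. Two standard estimates

We include short proofs in order to fix the constants.

**Lemma 3.** *Let $p\in\hat{\mathcal L}$, $q\in\hat{\mathcal L}^\perp$, $Z(\tau)=\operatorname{sym}((D+\tau p)(D+\tau q))$ and $\nu(\tau)=\operatorname{tr}Z(\tau)/n$. Suppose that $\nu>0$ and $\|Z/\nu-I\|\le1/2$ on $[0,\bar\tau]$. Then on this interval $(D+\tau p,D+\tau q)$ is strictly feasible, with proximity at most $\|Z/\nu-I\|$. A centering step at proximity $\beta\le1/2$ preserves the gap and gives proximity at most $\beta^2$.*

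**Proof.** While both factors are positive definite, $Y=(D+\tau p)(D+\tau q)/\nu-I$ is similar to a symmetric matrix. The squared proximity is $\operatorname{tr}Y^2\le\|\operatorname{sym}Y\|^2$. The eigenvalues of the product are therefore at least $\nu/2$, so neither factor can become singular.

For the centering step, $Z(\tau)=(1-\tau)D^2+\tau I+\tau^2\operatorname{sym}(pq)$ and $\nu=1$. Moreover, $\|pq\|\le\frac12\|p+q\|^2\le\beta^2/(2(1-\beta))\le\beta^2$. □

**Lemma 4.** *Consider a pair with proximity $\beta\le1/2$. In its scaling, write the central pair with the same gap as $(\Omega,\Omega^{-1})$. Then*

$$\|D-I\|\le0.6\beta,\qquad\|\ln\Omega\|\le0.7\beta,\qquad\|\Omega^\theta-I\|\le\beta\quad(|\theta|\le1).$$

*In particular, for a linear program each $x_i$ is within a factor 3 of its central value.*

**Proof.** We have $D\succeq2^{-1/2}I$, so $\|D-I\|\le\beta/(1+2^{-1/2})$. By (2),

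$$\langle D,\Omega+\Omega^{-1}-2I\rangle=2n-2\operatorname{tr}D=\|D-I\|^2.$$

Since $\Omega+\Omega^{-1}-2I\succeq(\ln\Omega)^2$, it follows that $\|\ln\Omega\|\le2^{1/4}\|D-I\|\le0.7\beta$. Finally, $\|\Omega^\theta-I\|\le e^{0.7\beta}-1\le\beta$. □

## 3. Properties of the predictor direction

A congruence and a scaling of the objective allow us to assume that $X(0)=S(0)=I$ and $\mu_0=1$. These operations preserve the $z_i$, the proximities and the step lengths. Primes on functions of $t$ denote derivatives.

Define $G(t)$ by $G'=\frac12X'X^{-1}G$ and $G(0)=I$. Both $GG^T$ and $X$ solve the same linear initial value problem, so $X=GG^T$ and $S=\mu G^{-T}G^{-1}$. Put

$$\delta=-G^{-1}X'G^{-T},\qquad \mathcal L_t=G^{-1}\mathcal LG^{-T}.$$

Then $G'=-\frac12G\delta$ and $I-\delta=-G^TS'G/\mu$. Hence

$$\delta\in\mathcal L_t,\qquad I-\delta\in\mathcal L_t^\perp,\qquad\operatorname{tr}\delta^2=\operatorname{tr}\delta.\tag{5}$$

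Let $P_t$ and $Q_t$ be the orthogonal projectors onto $\mathcal L_t$ and $\mathcal L_t^\perp$.

Let the columns of $V$ and $U$ be orthonormal bases of the range and the kernel of $X^*$. Write $X_V=V^TXV$, and similarly for other matrices. Let $\Pi(t)$ be the orthogonal projector onto the range of $G^{-1}U$. Then $I-\Pi$ projects onto the range of $G^TV$. Define

$$\xi=\delta-\Pi,\qquad\rho=\|\xi\|,\qquad\mathcal E(t)=\int_0^t\rho^2.$$

For a linear program, $\Pi$ is the constant projector onto the coordinates in $N$. The number $\rho$ then measures the relative speed of the variables that do not tend to zero.

The next theorem contains what we need about the predictor. A short step forces $\rho$ to be large, and the total of $\rho^2$ along the path is limited.

**Theorem 5.** *For all $t\ge0$,*

$$\mathcal E(t)\le\Psi+d\,(t+\ln2n).\tag{6}$$

*Let $\eta_l=\rho(t_l)+\beta_l$ and $h_l=1/(20(1+\eta_l))$. Then*

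$$t_{l+1}-t_l\ge\tfrac1{20}\ln(1+1/\eta_l)\ge h_l,\tag{7}$$

$$\rho(t)\ge\rho(t_l)/2\qquad\text{for }t_l\le t\le t_l+h_l.\tag{8}$$

The proof uses three lemmas. Lemma 6 expresses $\mathcal E$ as the change of a potential. Lemma 7 limits how fast $\rho$ varies. Lemma 8 transfers information from the central path to the iterate.

**Lemma 6.** *We have $\mathcal E(t)=-\ln\det X_V(t)-\ln\det S_U(t)$, and (6) holds.*

**Proof.** Differentiation gives $(\ln\det X_V)'=-\operatorname{tr}((I-\Pi)\delta)$ and $(\ln\det S_U)'=-\operatorname{tr}(\Pi(I-\delta))$. By (5), their sum is

$$-(\operatorname{tr}\delta^2-2\operatorname{tr}\Pi\delta+\operatorname{tr}\Pi)=-\rho^2.$$

This proves the identity.

Choose $U=(U_1\ U_0)$, where $U_1$ spans the range of $S^*$ and $U_0$ has $d$ columns. Since $S=\mu X^{-1}$, we have $(X_V)^{-1}\preceq S_V/\mu$ and $(S_U)^{-1}\preceq X_U/\mu$. Fischer's inequality gives

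$$\mathcal E(t)\le\ln\det(S_V/\mu)+\ln\det(X_{U_1}/\mu)+\ln\det(X_{U_0}/\mu).\tag{9}$$

By (2), the $n-d$ positive eigenvalues of $S_VX^*_V/\mu$ and $X_{U_1}S^*_{U_1}/\mu$ add up to $n$. Since $\ln y\le y-1$, their logarithms add up to at most $d$. The first two terms of (9) therefore add up to at most $d-\sum\ln z_i=\Psi$.

Applying (2) with the pair $(I,I)$ gives $\operatorname{tr}X\le2n$. So the last term of (9) is at most $d(t+\ln2n)$. □

**Lemma 7.** *We have $\delta'=(P_t-Q_t)(\delta-\delta^2)$ and $\|\xi'\|\le2\rho(1+\rho)$.*

**Proof.** Differentiating the two expressions for $\delta$ gives

$$\delta'=\delta^2-G^{-1}X''G^{-T},\qquad \delta'=\delta(I-\delta)-(I-\delta)+G^TS''G/\mu.$$

Put $H=\delta-\delta^2$. By (5), $\delta'+H\in\mathcal L_t$ and $\delta'-H\in\mathcal L_t^\perp$. This proves the first claim.

Next, $H=(I-\Pi)\xi(I-\Pi)-\Pi\xi\Pi-\xi^2$, so $\|\delta'\|=\|H\|\le\rho+\rho^2$. From $(G^{-1}U)'=\frac12\delta G^{-1}U$ we obtain

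$$\Pi'=\tfrac12\big((I-\Pi)\xi\Pi+\Pi\xi(I-\Pi)\big).$$

Thus $\|\Pi'\|\le\rho/2$, and the second claim follows. □

**Lemma 8.** *The predictor at iteration $l$ satisfies $\|p^0q^0\|\le100\,\eta_l(1+\eta_l)$.*

**Proof.** Drop the index $l$. By polar decomposition, $\mu^{-1/4}F^{-1}G=\Omega^{1/2}O$ with $O$ orthogonal. Put $\tilde\delta=O\delta O^T$ and $\tilde\Pi=O\Pi O^T$. In the scaling of the iterate, the tangent to the central path is

$$\bar p=-\Omega^{1/2}\tilde\delta\,\Omega^{1/2}\in\hat{\mathcal L},\qquad \bar q=-\Omega^{-1/2}(I-\tilde\delta)\Omega^{-1/2}\in\hat{\mathcal L}^\perp.$$

By Lemma 4, both $\|\bar p+\tilde\Pi\|$ and $\|\bar q+I-\tilde\Pi\|$ are at most $\frac54\rho+\frac94\beta\le3\eta$.

The matrices $p^0-\bar p$ and $q^0-\bar q$ are orthogonal to each other. Their sum has norm at most $\|D-I\|+6\eta\le7\eta$. Therefore $p^0$ and $q^0$ are within $10\eta$ of $-\tilde\Pi$ and $-(I-\tilde\Pi)$, respectively. Since $\tilde\Pi(I-\tilde\Pi)=0$, we get $\|p^0q^0\|\le20\eta+100\eta^2$. □

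**Proof of Theorem 5.** Lemma 6 gives (6).

Along the predictor, $Z(\tau)=(1-\tau)D^2+\tau^2\operatorname{sym}(p^0q^0)$. By Lemmas 3 and 8, the step $\tau$ is admissible if

$$\frac{\tau^2}{1-\tau}\le\frac1{400\,\eta_l(1+\eta_l)}.$$

For $\tau=1-e^{-h}$, the left side is $4\sinh^2(h/2)$. With $\bar h=\ln(1+1/\eta_l)$, the right side is $4\sinh^2(\bar h/2)/400$. By convexity of $\sinh$ on $[0,\infty)$, the value $h=\bar h/20$ is admissible. Since $\bar h\ge1/(1+\eta_l)$, this proves (7). If $\eta_l=0$, the predictor reaches an optimal pair.

By Lemma 7, $\rho$ vanishes everywhere or nowhere. In the second case, $(1+1/\rho)'\le2(1+1/\rho)$. For $0\le h\le h_l$ we have $e^{2h}\le1+1/(1+\rho(t_l))$. Hence $1+1/\rho(t_l+h)\le1+2/\rho(t_l)$, which is (8). □

## 4. Properties of the corrected directions

This section concerns linear programs. We regard $\delta$ and $\xi$ as vectors, so $\xi=\delta-\chi$, where $\chi$ is the indicator vector of $N$. The coupling between $B$ and $N$ is measured by

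$$\sigma(t)=\|Q_t\Pi P_t\|.$$

Call an interval $[a,b]\subset[0,\infty)$ *quiet* if $\rho+\sigma\le1/16$ on it. On every quiet interval, the corrections attain their full order with absolute constants.

**Theorem 9.** *If $[a,b]$ is quiet and $a+9\le t_l\le b-9$, then*

$$t_{l+1}\ge\min\{\,b-6,\ \ a+8+(r+2)(t_l-a-8)\,\}.$$

Lemma 10 will show that few unit intervals fail to be quiet. Lemma 11 bounds the total movement on a quiet interval. Lemma 12 then describes the linear part of the correction map.

**Lemma 10.** *We have $\int_0^\infty\sigma^2\le\Psi+m$. Wherever $\rho+\sigma\le1$, we have $|(\rho+\sigma)'|\le5(\rho+\sigma)$ almost everywhere.*

**Proof.** Let $\Delta=\operatorname{diag}\delta$. Since $\mathcal L_t=\operatorname{diag}(x(t))^{-1}\mathcal L$,

$$P_t'=Q_t\Delta P_t+P_t\Delta Q_t,\qquad\|Q_t\Delta P_t-Q_t\Pi P_t\|\le\rho.\tag{10}$$

Consequently,

$$(\operatorname{tr}\Pi P_t)'=2\operatorname{tr}\big((Q_t\Pi P_t)^TQ_t\Delta P_t\big)\ge2\sigma^2-2\sigma\rho\ge\sigma^2-\rho^2.$$

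The number $\operatorname{tr}\Pi P_t=|N|-\operatorname{tr}\Pi Q_t$ stays in an interval of length $m$. Integration and (6) give the first claim.

By (10), $|\sigma'|\le2\|P_t'\|\le3(\rho+\sigma)$. Since $\Pi$ is constant, the proof of Lemma 7 gives $|\rho'|\le\rho+\rho^2$. These bounds give the second claim. □

**Lemma 11.** *On a quiet interval, $\int_a^b\rho\le1/4$.*

**Proof.** We may assume $\rho>0$. Define the orthogonal matrix $R=(P_t-Q_t)(I-2\Pi)$. Lemma 7 becomes

$$\xi'=R\xi-(P_t-Q_t)\xi^2.$$

We have $R-R^T=4(Q_t\Pi P_t-P_t\Pi Q_t)$, so $\|R-R^T\|_2\le4\sigma$. By (10), $\|R'\|_2\le2(\rho+\sigma)$.

Put $g=\xi^TR\xi$. Then $|g|\le\rho^2$ and

$$g'=\xi^T(R+R^T)\xi'+\xi^TR'\xi\ge(2-6\sigma-4\rho)\rho^2.$$

Together with $|\rho'|\le\rho+\rho^2$, this yields

$$(g/\rho)'\ge(1-6\sigma-5\rho)\rho\ge\rho/2.$$

Integrate, and use $|g/\rho|\le1/16$ at both ends. □

Now fix an iterate as in Theorem 9, and put

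$$t=t_l,\qquad\alpha=5e^{a-t},\qquad\zeta=5e^{t-b}.$$

Both $\alpha$ and $\zeta$ are less than $1/600$. In the scaling of the iterate, define

$$M=(I-\Pi)P+\Pi Q=\tfrac12\big(I+(I-2\Pi)(P-Q)\big).$$

This is a Douglas–Rachford operator for two subspaces; see [2]. It is the average of $I$ and an orthogonal matrix. Hence it is normal, and

$$M^TM=P(I-\Pi)P+Q\Pi Q=I-(I-M)^T(I-M).\tag{11}$$

Consider any scaled pair $(v+Pw,v+Qw)$, with no sign restriction. Collect its dual components on $B$ and its primal components on $N$ in a vector $y$. Collect the remaining components in a vector $v+f$. Then

$$y=v+(I-M)w,\qquad f=Mw,\qquad Mv=My-(I-M)f.\tag{12}$$

For the predictor, $y^0=Mv$ and $f^0=-y^0$.

**Lemma 12.** *There is an orthogonal decomposition $\mathbb R^n=H_0\oplus H_1$ into invariant subspaces of $M$ such that*

$$\|M|_{H_0}\|_2\le\alpha,\qquad\|(I-M)|_{H_1}\|_2\le\zeta.$$

*The components of $y^0$ in $H_0$ and $H_1$ have norms at most $\alpha$ and $\zeta$, respectively.*

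**Proof.** Let $\tilde t\in[a,b]$ and $\lambda=e^{t-\tilde t}$. Since $x'=-x\delta$, the central pair at time $\tilde t$, in the scaling of the iterate, is

$$(\gamma\lambda^{\chi},\ \gamma^{-1}\lambda^{1-\chi}),\qquad \gamma_i=\Omega_{ii}\exp\Big(-\int_t^{\tilde t}\xi_i\Big).\tag{13}$$

Lemmas 4 and 11 give $\|\ln\gamma\|\le1/2$. Also, $\hat{\mathcal L}=\operatorname{diag}(\gamma\lambda^\chi)\mathcal L_{\tilde t}$.

For a subspace $L$, define $\theta_j(L)\in[0,\infty]$ as the minimum, over $j$-dimensional subspaces of $L$, of the largest value of $\|h_N\|/\|h_B\|$. By the Courant–Fischer theorem, the numbers $1/(1+\theta_j^2)$ are the eigenvalues of $I-\Pi$ compressed to $L$. By (13), $\theta_j(\hat{\mathcal L})$ is within a factor 3 of $\lambda\theta_j(\mathcal L_{\tilde t})$.

If $\theta_j(\mathcal L_{\tilde t})=1$, then $Q_{\tilde t}\Pi P_{\tilde t}$ has the singular value $1/2$. This is impossible on a quiet interval. By continuity, each $\theta_j(\mathcal L_{\tilde t})$ is below 1 throughout $[a,b]$ or above 1 throughout. Take $\tilde t=b$ in the first case and $\tilde t=a$ in the second. We obtain

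$$\theta_j(\hat{\mathcal L})\le3e^{t-b}\qquad\text{or}\qquad\theta_j(\hat{\mathcal L})\ge e^{t-a}/3.$$

Thus every eigenvalue of $P(I-\Pi)P$ is at least $1-9e^{2(t-b)}$ or at most $9e^{2(a-t)}$.

The same holds for $Q\Pi Q$. Indeed, suppose $Q\Pi Qh=\kappa h$ with $h\ne0$ and $0<\kappa<1$. Then $P\Pi h=\Pi h-\kappa h$ is nonzero, and it is an eigenvector of $P(I-\Pi)P$ with eigenvalue $\kappa$.

Let $H_0$ and $H_1$ be the spectral subspaces of $M^TM$ for the small and the large eigenvalues. They are invariant because $M$ is normal. By (11),

$$\|M|_{H_0}\|_2\le3e^{a-t},\qquad\|(I-M)|_{H_1}\|_2\le3e^{t-b}.$$

It remains to bound $y^0$. For $\lambda\ne1$, subtract $\lambda(v,v)$ from the pair (13) and divide by $1-\lambda$. The resulting pair satisfies the feasibility equations. With $\bar\gamma=(\gamma_B,\gamma_N^{-1})$, its two parts are

$$y=\frac{\lambda(\bar\gamma^{-1}-v)}{1-\lambda},\qquad f=\frac{\bar\gamma-v}{1-\lambda}.$$

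Here $\|\bar\gamma^{\pm1}-v\|\le e^{1/2}-1+1/4<1$. Apply the last identity in (12). With $\tilde t=a$, it bounds the $H_0$ component of $y^0$ by $4e^{a-t}/(1-e^{a-t})\le\alpha$. With $\tilde t=b$, it bounds the $H_1$ component by $4e^{t-b}/(1-e^{t-b})\le\zeta$. □

**Proof of Theorem 9.** Let $y^k$ and $f^k$ be the parts associated with $w^k$. Then $p^kq^k=f^k(y^k-v)$, and

$$(v+\tau p^k)(v+\tau q^k)=(1-\tau)v^2+\tau(v+f^k)y^k-\tau(1-\tau)p^kq^k.$$

Suppose $\|f^k\|$ and $\|y^k\|$ are at most $1/10$. Since $v_i\le1.12$, the proximity bound of Lemma 3 at step $\tau$ is at most $\frac14+\frac54\|y^k\|/(1-\tau)+\frac18$. Hence

$$1-\tau_k\le10\|y^k\|.\tag{14}$$

Since $w^k=f^k+y^k-v$, the recurrence (4) can be written as

$$w^{k+1}=w^k-y^k+\epsilon^k,\qquad \epsilon^k=f^k\big(\tau_k^2(1-y^k/v)-1\big).$$

By (14), $\|\epsilon^k\|\le22\|f^k\|\,\|y^k\|$. By (12),

$$y^{k+1}=My^k+(I-M)\epsilon^k=y^0+(I-M)(f^k+\epsilon^k),\tag{15}$$

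$$f^{k+1}=f^k+M(\epsilon^k-y^k).\tag{16}$$

We have $\|f^0\|=\|y^0\|\le\alpha+\zeta$, so (14) applies at $k=0$. If $\|y^0\|\le8\zeta$, then $1-\tau_0\le80\zeta$. Otherwise $\|y^0\|\le2\alpha$. We claim that, as long as $\|y^0\|,\dots,\|y^k\|$ all exceed $8\zeta$,

$$\|f^k\|\le10\alpha,\qquad\|y^k\|\le2\alpha(300\alpha)^k.\tag{17}$$

Assume (17) up to index $k$. Then $\|\epsilon^j\|\le220\alpha\|y^j\|\le\|y^j\|$ for $j\le k$. Since $300\alpha\le1/2$, equation (16) gives

$$\|f^{k+1}\|\le2\alpha+2\sum_{j\le k}\|y^j\|\le10\alpha.$$

The first expression in (15) bounds the $H_0$ component of $y^{k+1}$ by $221\alpha\|y^k\|$. The second bounds its $H_1$ component by $2\zeta$. If $\|y^{k+1}\|>8\zeta$, it follows that $\|y^{k+1}\|\le\frac43\cdot221\alpha\|y^k\|\le300\alpha\|y^k\|$, and the induction continues. If not, (14) gives $1-\tau_{k+1}\le80\zeta$.

In every case,

$$\frac{\mu_{l+1}}{\mu_l}=\min_{k\le r}(1-\tau_k)\le\max\{80\zeta,\ (300\alpha)^{r+1}\}.$$

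The theorem follows because $80\zeta\le e^{t-b+6}$ and $300\alpha\le e^{a+8-t}$. □

## 5. Global convergence analysis

Recall that the method starts in $\mathcal N(1/4)$, and that $r=0$ unless the problem is a linear program.

**Theorem 13.** *Suppose that $(X^*,S^*)$ is strictly complementary, that is, $d=0$. Put $\Psi_k=\Psi+\sum_{l<k}\beta_l^2$. Then for every $k\ge1$,*

$$\mu_k\le\mu_0\Big(1+\frac{k}{160\,\Psi_k}\Big)^{-k/40},\tag{18}$$

*where the right side is zero if $\Psi_k=0$. In particular,*

$$\mu_k\le\mu_0\exp\Big(-\frac{k^2}{440k+6400\Psi}\Big).$$

*Thus $O(T+\sqrt{\Psi T})$ iterations reduce the gap by $e^{-T}$, for every $T\ge1$.*

**Proof.** Assume $\mu_k>0$, and put $u_l=\eta_l^2/(1+\eta_l)$. By (7) and (8),

$$\mathcal E(t_{l+1})-\mathcal E(t_l)\ge\frac{\rho(t_l)^2}{80(1+\eta_l)}.$$

Since $\eta_l^2\le2\rho(t_l)^2+2\beta_l^2$, summation gives

$$\sum_{l<k}u_l\le160\Big(\mathcal E(t_k)+\sum_{l<k}\beta_l^2\Big).\tag{19}$$

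We have $1+1/u_l\le(1+1/\eta_l)^2$, and the function $\ln(1+1/u)$ is convex. Therefore (7) implies

$$t_k\ge\frac1{40}\sum_{l<k}\ln\Big(1+\frac1{u_l}\Big)\ge\frac k{40}\ln\Big(1+\frac k{\sum_{l<k}u_l}\Big).$$

Together with (19) and (6), this proves (18). Using instead $\beta_l\le1/4$ and $\ln(1+y)\ge y/(1+y)$, we obtain

$$t_k\ge\frac{k^2}{440k+6400\,\mathcal E(t_k)}.\tag{20}$$

The remaining claims follow from (6). □

For semidefinite programs, slightly more accurate centering turns (18) into a superlinear rate.

**Corollary 14.** *Let $d=0$. Repeat the centering step until $\beta_l\le1/(4(l+1))$, which takes $O(1+\ln\ln(l+3))$ steps. Then, for every $k\ge1$,*

$$\mu_k\le\mu_0\Big(1+\frac k{160(\Psi+1)}\Big)^{-k/40}.$$

**Proof.** Lemma 3 gives the number of centering steps. The proof of Theorem 13 is unchanged, and now $\sum\beta_l^2<1$. □

**Corollary 15.** *(i) For an optimal pair of any defect $d$, and $T\ge1$, the number of iterations needed to reduce the gap by $e^{-T}$ is*

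$$O\Big(\sqrt{1+d}\;T+\sqrt{(\Psi+d\ln2n)\,T}\Big).$$

*(ii) For a linear program, let $\Lambda=\ln(2n/\min_iz_i)$. After $O(\Lambda+\sqrt{\Psi\Lambda})$ iterations, either the method has stopped at an optimal pair, or its iterates satisfy $B=\{i:x_i/x_i(0)>s_i/s_i(0)\}$.*

**Proof.** Inequality (20) holds for every $d$. If $t_k\le T$, it gives $k\le440T+80\sqrt{T\mathcal E(T)}$. Now (6) proves (i).

For (ii), use the normalization of Section 3. By (2), $s_i\le n\mu/x_i^*$ for $i\in B$, and so $x_i\ge3x_i^*/(4n)$. Thus $x_i>s_i$ once $\mu\le e^{-2\Lambda}$. The argument for $N$ is symmetric. □

The standard bound for identifying the optimal partition is $O(\sqrt n\,\Lambda)$; see [11]. Since $\Psi\le n\Lambda$, part (ii) is never worse in order. If the geometric mean of the $z_i$ is at least $n^{-O(1)}$ and the smallest is $2^{-\Theta(n)}$, it gives $O(n\sqrt{\log n})$ iterations in place of $O(n^{3/2})$.

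We now turn to the order of convergence.

**Theorem 16.** *For a linear program, put $\Gamma=\Psi+m$. There is a set of at most $C\Gamma$ positive thresholds, depending only on the program and $\mu_0$, with the following property. For every $r\ge0$, all but at most $C\Gamma$ iterations satisfy*

$$\mu_l\le\bar\mu/e\qquad\text{and}\qquad\frac{\mu_{l+1}}{\bar\mu}\le\Big(\frac{\mu_l}{\bar\mu}\Big)^{r+2},\tag{21}$$

*where $\bar\mu$ is the smallest threshold that is at least $\mu_l$.*

**Proof.** Divide $[0,\infty)$ into cells $[j,j+1]$. Suppose that a cell is not quiet. By Lemma 10, $\rho+\sigma\ge e^{-5}/16$ throughout that cell. On the other hand, (6) and Lemma 10 give $\int_0^\infty(\rho+\sigma)^2\le4\Gamma$. Hence only $O(\Gamma)$ cells are not quiet.

The quiet cells therefore form $O(\Gamma)$ maximal intervals, the last of which is unbounded. Assign the threshold $\mu(a+8)$ to each maximal interval $[a,b]$ of length at least 18. By Theorem 9, (21) holds whenever

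$$a+9\le t_l\le b-9\qquad\text{and}\qquad t_{l+1}<b-6.$$

On the unbounded interval it holds whenever $t_l\ge a+9$, as we see by letting $b\to\infty$ in Theorem 9.

Each maximal interval has at most one iteration with $a+9\le t_l\le b-9$ and $t_{l+1}\ge b-6$. Every other exceptional iteration starts in a cell that is not quiet, or in one of the first or last nine cells of a maximal interval. There are $O(\Gamma)$ such cells.

By (8), each iteration satisfies $\int_{t_l}^{t_l+h_l}(1+\rho)\ge1/40$. By (7), these ranges of integration do not overlap. The number of iterations starting in $[j,j+1]$ is therefore at most

$$40\int_j^{j+2}(1+\rho)\le120+20\int_j^{j+2}\rho^2.$$

Summing over the $O(\Gamma)$ cells and using (6) gives $O(\Gamma)$. □

The last threshold gives the Q-order $r+2$ of the gap, as in [10]. The next corollary is a global counterpart of the result in [10] that corrections alone suffice near the solution.

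**Corollary 17.** *For a linear program and $T\ge1$, the gap is reduced by $e^{-T}$ within*

$$O\Big(\Gamma+\Gamma\,\frac{\ln(1+T/\Gamma)}{\ln(r+2)}\Big)$$

*iterations. With $r=\lceil T/\Gamma\rceil$, this takes $O(\Gamma)$ factorizations, whatever the value of $T$, and $O(\Gamma+T)$ solves.*

**Proof.** Consider a maximal quiet interval $[a,b]$ whose intersection with $[0,T]$ has length $\ell$. Each nonexceptional iteration in it multiplies $t_l-a-8\ge1$ by at least $r+2$. At most $1+\ln(1+\ell)/\ln(r+2)$ of these iterations start before time $T$.

There are $O(\Gamma)$ such intervals, and their lengths $\ell$ add up to at most $T$. Concavity of the logarithm gives the iteration bound. Each iteration uses two factorizations and $r+2$ solves. □

Finally, we show that $\Psi=O(n)$ is typical in a model that places no condition on $A$. The proof adapts the isolation argument of [14].

**Proposition 18.** *Let $A$ be arbitrary. Let the entries of $\bar x,\bar s\in[1,2]^n$ be independent, with densities at most $\phi$. For the program $\min\{\bar s^Tx:Ax=A\bar x,\ x\ge0\}$ and $\mu_0=\bar x^T\bar s/n$,*

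$$\mathbb E\,\Psi\le n(5+2\ln\phi).$$

*From a start in $\mathcal N(1/4)$ with this gap, the expected number of iterations that reduce the gap by $e^{-T}$, $T\ge1$, is $O(T+\sqrt{nT\ln2\phi})$.*

**Proof.** Almost surely, $\bar s$ is not orthogonal to any circuit vector of $\mathcal L$, and $\bar x$ is not orthogonal to any circuit vector of $\mathcal L^\perp$. The optimal pair is then unique, and hence strictly complementary.

The vector $x^*-\bar x$ minimizes $\bar s^Th$ subject to $Ah=0$ and $h\ge-\bar x$. If $x_i^*>0$, it remains the unique minimizer when the $i$th bound is dropped. In that case $x_i^*=\bar x_i+\theta$, where $\theta$ depends only on the other random entries. Thus $\Pr(0<x_i^*\le y)\le\phi y$.

It follows that the expected contribution of index $i$ to $\sum_{j\in B}\ln(1/x_j^*)$ is at most $1+\ln\phi$. The same bound holds for the dual.

By (2), $\sum_i(x_i(0)+s_i(0))\le8n$. Therefore $\sum_B\ln x_i(0)+\sum_N\ln s_i(0)\le n\ln8$. Adding these bounds proves the first claim. Theorem 13 and Jensen's inequality give the second. □

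## 6. A matching lower bound

Repeated constraints were used in [3, 15] to show that the factor $\sqrt n$ is nearly tight; see also the examples in [4]. We use repetition to build a program that makes many turns at a prescribed time, while contributing an amount to $\Psi$ that does not depend on that time.

**Theorem 19.** *For every $\psi$ and every integer $T$ with $1\le T\le c\psi$, there are a linear program and an initial gap $\mu_0$, with $n\le\psi$ and $\Psi\le\psi$, that have the following property. Any family of line segments in $\mathcal N(1/2)$ whose gap values cover $[\mu_0e^{-T},\mu_0]$ has at least $c\sqrt{\psi T}$ members. In particular, the method needs this many iterations for every $r$.*

**Proof.** *One block.* Let $4\le K\le E$ be integers. For $u\in\mathbb R^3$ and $j=1,\dots,K$, put

$$\varphi(u)=(u_1-2u_3,\ u_2-u_3),\qquad a_j=\Big(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K\Big),\qquad g_j(u)=1-a_j^T\varphi(u).$$

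Minimize $u_1+u_2+u_3$ subject to $g_j(u)\ge0$ and to $u_i\ge0$, with each of the last three constraints repeated $E$ times. The $3E+K$ slacks are the primal variables of a program in standard form.

The solution is $u=0$, where all $g_j=1$. A strictly complementary dual solution gives each repeated constraint the multiplier $1/E$. With $\lambda=E\mu$, the central point $u(\lambda)$ minimizes

$$f_\lambda(u)-\frac1E\sum_j\ln g_j(u),\qquad f_\lambda(u)=\sum_{i=1}^3\Big(\frac{u_i}\lambda-\ln\frac{u_i}\lambda\Big).$$

Feasible points satisfy $\|\varphi(u)\|\le\sqrt2$, so $\ln g_j\le1$. Comparison with the point $\lambda(2,1,1)$ gives $f_\lambda(u(\lambda))\le5$. Hence, for every initial gap,

$$\Psi=\sum_j\ln g_j+E\sum_i\ln(\lambda/u_i)\le6E.\tag{22}$$

*The limiting path.* Let $\bar u(\lambda)$ minimize $f_\lambda$ subject to $\|\varphi(u)\|\le1$. The polygon contains the unit disc, so the usual duality bound for the barrier gives $f_\lambda(u(\lambda))\le f_\lambda(\bar u(\lambda))+K/E$. By compactness and strict convexity, $\bar u$ is continuous, and $u(\lambda)\to\bar u(\lambda)$ uniformly on $[1,2]$ as $K\to\infty$ and $K/E\to0$.

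The unconstrained minimizer of $f_\lambda$ has $\varphi=(-\lambda,0)$. Thus $\varphi(\bar u(1))=(-1,0)$. For $\lambda>1$, the point $\varphi(\bar u(\lambda))$ lies on the unit circle and $\nabla f_\lambda(\bar u(\lambda))\ne0$.

Moreover, $\varphi_2(\bar u(2))\ne0$. Otherwise stationarity in $u_2$ would give $u_2=u_3=\lambda$, and stationarity in $u_3$ would then give $\varphi_1=0$. We can therefore fix $\lambda_1\in(1,2)$ with $\varphi(\bar u(\lambda_1))\ne\varphi(\bar u(2))$.

Let $K$ and $E/K$ be large. As $\lambda$ runs through $[\lambda_1,2]$, the point $\varphi(u(\lambda))$ has norm at least $1/2$, and its argument sweeps an arc whose length is bounded below. Stationarity gives $E\nabla f_\lambda=\sum_j\nabla g_j/g_j$, with $\|\nabla g_j\|\le3$. Hence there is an absolute constant $c_1>0$ such that, on this interval,

$$\sum_j1/g_j\ge c_1E.\tag{23}$$

Choose $K=\lfloor\sqrt{c_1E}/2\rfloor$, with $E$ above an absolute constant.

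*Marked values.* For at least $cK\ge3$ distinct indices $j$, there is a $\lambda\in[\lambda_1,2]$ at which $\varphi(u(\lambda))$ points in the direction $a_j$. Mark one corresponding gap value for each such $j$.

At the value marked for $j$, an index at cyclic distance $i\ge1$ from $j$ has slack at least

$$\tfrac12\big(1-\cos(2\pi i/K)\big)\ge4i^2/K^2.$$

These indices contribute at most $K^2$ to the sum in (23). Therefore $g_j\le1/(3K^2)$. By Lemma 4, every pair in $\mathcal N(1/2)$ with this gap has $g_j\le1/K^2$, while all its other polygon slacks exceed $1/K^2$.

Slacks and the gap are affine along a segment of feasible pairs. If a segment in $\mathcal N(1/2)$ contained three marked values, the small slack at the middle one would be a convex combination of two numbers greater than $1/K^2$. So a segment contains at most two marked values.

*The direct sum.* Take $E=\lfloor\psi/(6T)\rfloor$, which is large enough when $c$ is small. Form the direct sum of $T$ blocks, with the objective of block $i$ multiplied by $e^{-i}$, for $i=0,\dots,T-1$. Let $\mu_0=2/E$. Then $n\le4ET\le\psi$, and (22) gives $\Psi\le6ET\le\psi$.

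The marked values of block $i$ lie in $e^{-i}[\lambda_1/E,\,2/E]$. These intervals are disjoint and lie in $[\mu_0e^{-T},\mu_0]$. Lemma 4 applies to the direct sum, so a segment still contains at most two marked values of each block.

In particular, a segment cannot cover all the marked values of a block. It therefore meets those of at most two blocks, and contains at most four marked values in all. There are at least $cKT\ge c'\sqrt{\psi T}$ marked values, for an absolute constant $c'>0$. This proves the theorem. □
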